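# How Coarsely Can the Remaining Data Be Sampled in Deadline-Constrained Spectrum Access With Handoff?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deadline-constrained spectrum access model of Xue et al., computation is saved by examining the remaining data size only at multiples of a sampling interval $\zeta$, at an unquantified loss of optimality. This paper determines how far such sampling can go for Markov policies that use one grid in all slots. We fix channels with positive transition probabilities and a switching cost below an explicit bound. We let the deadline $D$ grow at a feasible, non-critical load at which the deadline is binding. For a sufficiently steep overtime penalty of linear growth, uniform sampling loses $\Theta(\sqrt\zeta)$ and the best $N$-point grid loses $\Theta(\sqrt D\,\lambda^{-N})$, up to additive constants. Here $\lambda>1$ is a ratio of two long-run data rates. For power penalties, including the quadratic one, uniform sampling loses $\Theta(\sqrt{\zeta\log\zeta})$. For both kinds of penalty, $\frac12\log_\lambda D+O(1)$ points are necessary and sufficient for a bounded loss. An example shows that the lower bound can fail when switching is expensive.

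## I. Introduction

A secondary user with a delivery deadline must balance transmission and handoff costs against a penalty for unsent data. Building on [2], Xue et al. [1] formulated this problem as a Markov decision process (MDP) and proposed an algorithm that searches for thresholds in the remaining data size. That size can take tens of millions of values, so the algorithm has a sampling interval $\zeta$. A similar granularity parameter appears in Wi-Fi offloading [3]. It is remarked in [1] that a larger $\zeta$ trades optimality for speed. However, [1] does not quantify the loss or consider non-uniform grids.

General discretization methods give upper bounds on the error of a dynamic program [4], [5]. Logarithmic grids are known to be the coarsest ones that quadratically stabilize a single-input linear system [6]. These results do not give a lower bound for the access problem.

The closest results concern online resource allocation. For the multi-secretary problem with finitely many values, Arlotto and Gurvich [7] proved that a policy which reads the remaining budget can have bounded regret, while one which ignores it generally has regret of order $\sqrt D$. Bounded regret also holds with only $O(\log\log D)$ re-optimizations [8], [9], and with a controlled Markov state under regularity conditions [10]. However, these bounded-regret policies read the remaining budget exactly. To our knowledge, the tradeoff between the two extremes of [7] under a fixed grid has not been determined, even without a Markov state.

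Under the assumptions in Sections II and III, this paper makes the following contributions.

1. In Section III, we express the cost of a policy through its wasted slots and unsent data.
2. In Section IV, we prove a lower bound for every grid and every Markov policy on it, monotone or not. A geometric grid attains the bound for penalties of linear growth, and attains it within a square-root-logarithmic factor for power penalties. In both cases we obtain the exact order of the loss of uniform sampling and, within an additive constant, the number of points needed for a bounded loss.
3. In Section V, we verify the assumptions for the numerical parameters of [1] over a range of loads. We also show that the condition on the switching cost cannot be dropped.

Steering a budget with a fast rule and a slow rule is an idea found in [7], and our extraction of fair coins is a form of the Mineka coupling [12]. The main new tool is a rescaling of the data axis under which two backlogs cannot be brought together for free. No result below relies on the monotonicity theorem of [1].

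## II. System Model

We use the model of [1]. A secondary transmitter (SUTx) has $V$ bits to send in $D$ slots over $M$ channels. The occupancy (busy or idle) and the quality (bad or good) of each channel are independent two-state Markov chains, which may differ between channels. Let $\omega_t$ be their joint state in slot $t$, which the SUTx observes. We assume that all transition probabilities are positive, and write $p>0$ for the smallest transition probability of $\omega_t$.

Let $v_t$ be the remaining data size, $c_t$ the current channel, and $z_t\triangleq(\omega_t,c_t)$. An action $a=(b,n)$ moves the SUTx to channel $n$, where it transmits if $b=1$ and is silent if $b=0$. Transmission requires $v_t>0$ and an idle channel $n$.

The number $r(z,a)$ of bits sent is $R_G$ on a good channel, $R_B$ on a bad one, and $0$ in silence. Here $R\triangleq R_G\ge R_B\ge1$ are integers. Thus $v_{t+1}=[v_t-r_t]^+$, where $r_t\triangleq r(z_t,a_t)$. While $v_t>0$, a slot costs
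$$h(z,a)=b\,\mu_{tr}+(1-b)\,\mu_{silent}+\mathbf 1\{n\ne c\}\,\mu_{switch},$$
with nonnegative coefficients. After completion only switching is charged. At the end, the SUTx pays $w(v_{D+1})$, where $w$ is convex and nondecreasing with $w(0)=0$.

As in [1], a policy $\pi$ chooses $a_t=\pi_t(v_t,z_t)$. Let $J(\pi)$ be its expected total cost from a given initial state $(V,z_1)$. Its *loss* is
$$L(\pi)\triangleq J(\pi)-\min_{\pi'}J(\pi').$$

A *grid* is a set $G=\{g_1<\dots<g_K\}\subseteq\{1,\dots,V\}$. Put $g_0=0$ and $g_{K+1}=V+1$. Cell $k$ is $[g_k,g_{k+1})$, its length is $\ell_k\triangleq g_{k+1}-g_k$, and $k(v)$ is the index of the cell containing $v$. We call $\pi$ a *$G$-policy* if, for $v>0$, the action $\pi_t(v,z)$ depends on $v$ only through $k(v)$. Its dependence on $t$ and $z$ is unrestricted.

A threshold policy whose thresholds all lie in $G$ is a $G$-policy. In particular, the sampling interval of [1] corresponds to the *uniform grid* of all multiples of $\zeta$.

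## III. The Cost of an Access Policy

### A. Average-Cost Formulation

For a function $\psi$ of $z$, let
$$\Delta\psi(z,a)\triangleq\mathbb E[\psi(z_{t+1})\mid z_t=z,a_t=a]-\psi(z).$$
A distribution $\nu$ on pairs $(z,a)$ is *stationary* if $\nu(\Delta\psi)=0$ for all $\psi$, where $\nu(\cdot)$ denotes expectation. The least long-run cost of sending at rate $\rho$ is
$$\Phi(\rho)\triangleq\min\{\nu(h):\nu\text{ stationary},\ \nu(r)=\rho\}.$$
This is a parametric linear program, so $\Phi$ is convex and piecewise linear. Fix a maximal linear piece,
$$\Phi(\rho)=\theta\rho-\kappa\quad\text{for }\rho\in[\rho_-,\rho_+].$$
Unless stated otherwise, we assume the following.

- **(A1)** $\kappa>0$, and the load $V/D$ lies in a fixed compact subinterval of $(\rho_-,\rho_+)$.
- **(A2)** The penalty is either of *linear type*, $\theta<\lim_{v\to\infty}w(v)/v<\infty$, or of *power type*, $w(v)=\Theta(v^\gamma)$ as $v\to\infty$ for some $\gamma>1$.
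- **(A3)** $2\mu_{switch}<\theta R-\mu_{tr}+\mu_{silent}$.

The condition $\kappa>0$ says that sending faster costs more per bit, so the deadline is binding. The load is *non-critical* in that it avoids the breakpoints of $\Phi$. Condition (A2) makes the data worth sending, and (A3) makes one good transmission worth two handoffs.

Since $\Phi\ge0$, (A1) gives $\theta>0$ and $\rho_->0$. Define
$$\lambda\triangleq\rho_+/\rho_->1.$$

Throughout, $C$ denotes positive constants that may change from line to line. They depend only on the channels, rates, costs, penalty and the interval in (A1). We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The deadline $D$ is assumed to exceed such a constant.

Fix a channel state $\omega^\circ$ in which channel 1 is idle and good and all other channels are busy.

**Lemma 1.** *For every maximal linear piece of $\Phi$, without (A1)–(A3), there is a function $\psi$ such that*
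$$\Gamma\triangleq h-\theta r+\kappa+\Delta\psi\tag{1}$$
*satisfies $\min_a\Gamma(z,a)=0$ for all $z$. Call $a$ tight at $z$ if $\Gamma(z,a)=0$. Then:*

1. *The rates $\nu(r)$ of the stationary distributions supported on tight pairs form exactly $[\rho_-,\rho_+]$. Also, $|\psi(\omega,c)-\psi(\omega,c')|\le\mu_{switch}$.*
2. *Under (A3), $(1,1)$ is the only tight action at $(\omega^\circ,c)$, for every $c$.*
3. *Under (A3), there are functions $\psi_\pm$ and rules $f_\pm$ choosing tight actions such that*
$$r+\Delta\psi_-\ge\rho_-,\qquad r+\Delta\psi_+\le\rho_+\tag{2}$$
*on all tight pairs, with equality for $a=f_-(z)$ and $a=f_+(z)$, respectively.*

We call $f_-$ the slow rule and $f_+$ the fast rule.

### B. Wasted Slots

Slot $t$ is *wasted* if $v_t=0$ or $a_t$ is not tight. Let $d_t$ be the indicator of this event, and put
$$Q(\pi)\triangleq\mathbb E\Big[\sum_{t=1}^Dd_t+v_{D+1}+w(v_{D+1})\Big].$$

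**Lemma 2.** *Under (A1) and (A2), every policy satisfies*
$$Q(\pi)/C-C\le J(\pi)-(\theta V-\kappa D)\le C\,(1+Q(\pi)).$$
*In particular, $L(\pi)\lesssim1+Q(\pi)$.*

Appendix A proves Lemmas 1 and 2.

## IV. Optimal Sampling Grids

Channel randomness puts the SUTx about $\sqrt D$ slots ahead of or behind schedule. Suppose that it uses the fast rule above a grid point and the slow rule below it. An early SUTx then slows down sooner than a late one, and the time gap between them shrinks by the factor $\lambda$ with no wasted slot. The next lemma shows that, up to constants, no policy can get more out of its grid points.

**Lemma 3.** *Under (A1)–(A3), for every grid $G$, every $G$-policy $\pi$ and every cell $k$,*
$$1+Q(\pi)\gtrsim\lambda^{-k}\sqrt{\ell_k}.\tag{3}$$
*For a penalty of power type, also*
$$1+Q(\pi)\gtrsim\sqrt{\ell_0\ln(2\ell_0)}.\tag{4}$$

Appendix B proves Lemma 3.

For integers $1\le\zeta\le V$ and $N\ge0$, let $L^*(\zeta,N)$ be the least loss of a $G$-policy over all grids consisting of at most $N$ multiples of $\zeta$. Put
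$$x\triangleq\max\{\zeta,\ D\lambda^{-2N}\}.$$

---

**Algorithm 1: A policy on a geometric grid**

1. Set $\xi=\zeta\lceil x/\zeta\rceil$. Set the slack $s=0$ for linear type, and $s=A\sqrt{\xi\ln\xi}$ for power type, with the constant $A$ of Appendix C. Set $\hat\rho=(V+1)/(D-s)$.
2. Set $g_0=0$ and $g_{k+1}=g_k+\xi\lceil\lambda^{3k/2}\rceil$. Let $K$ be the largest $k\le N$ with $g_k\le V$, and reset $g_{K+1}=V+1$.
3. Set $t_k=(V+1-g_k)/\hat\rho$ for $0\le k\le K+1$.
4. For $0\le k\le K$, let $u_k$ solve $\rho_-(u_k-t_{k+1})+\rho_+(t_k-u_k)=\ell_k$.
5. In slot $t$, if $v_t>0$ lies in cell $k$, use $f_+$ when $t>u_k$ and $f_-$ otherwise. If $v_t=0$, stay silent on the current channel.

---

**Lemma 4.** *Under (A1)–(A3), the policy of Algorithm 1 has $Q\lesssim\sqrt x$ for a penalty of linear type, and $Q\lesssim\sqrt{x\ln(2x)}$ for a penalty of power type.*

Appendix C proves Lemma 4. We can now state the main result.

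**Theorem 5.** *Assume positive transition probabilities and (A1)–(A3). The following hold uniformly in $D$, $V$, $\zeta$, $N$ and $z_1$.*

1. *For a penalty of linear type,*
$$1+L^*(\zeta,N)\asymp\sqrt\zeta+\sqrt D\,\lambda^{-N}.$$
2. *For a penalty of power type,*
$$\sqrt{\zeta\ln(2\zeta)}+\sqrt D\,\lambda^{-N}\ \lesssim\ 1+L^*(\zeta,N)\ \lesssim\ \sqrt{x\ln(2x)}.$$

*Proof.* The upper bounds follow from Lemmas 2 and 4.

Taking $\zeta=1$ and $N$ large in Lemma 4 gives a policy with $Q\le C$. Hence $\min_\pi J(\pi)\le\theta V-\kappa D+C$, and Lemma 2 gives $1+Q(\pi)\lesssim1+L(\pi)$ for every policy.

Now let $\pi$ be a $G$-policy for a grid of $K\le N$ multiples of $\zeta$. By (3),
$$V+1=\sum_{k=0}^K\ell_k\lesssim(1+L(\pi))^2\sum_{k=0}^N\lambda^{2k}\lesssim(1+L(\pi))^2\lambda^{2N}.$$
Since $V\asymp D$, this gives the term $\sqrt D\lambda^{-N}$. Since $\ell_0\ge\zeta$, (3) and (4) give the terms in $\zeta$. ∎

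**Corollary 6.** *Under the same assumptions:*

1. *On the uniform grid with interval $\zeta$, the least value of $1+L$ has order $\sqrt\zeta$ for linear type and $\sqrt{\zeta\ln(2\zeta)}$ for power type. This order is attained with at most $\lceil\frac12\log_\lambda(D/\zeta)\rceil^+$ of the grid points.*
2. *For either type and every sufficiently large constant $L_0$, the least number of grid points that permits a loss of at most $L_0$ is $\frac12\log_\lambda D+O(1)$.*

*Proof.* We have $x=\zeta$ whenever $N\ge\frac12\log_\lambda(D/\zeta)$. This proves part 1 and, with $\zeta=1$, sufficiency in part 2. Necessity follows from $\sqrt D\lambda^{-N}\lesssim1+L_0$. ∎

Thus a bounded loss needs order $V$ points under uniform sampling, but only logarithmically many under geometric sampling. Algorithm 1 takes $O(\log D)$ arithmetic operations once the average-cost problems, whose size does not depend on $V$ or $D$, have been solved.

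The lower bound counts distinct threshold values over the whole horizon. In any single slot, Algorithm 1 chooses between $f_-$ and $f_+$ with just one threshold, because $u_K<\dots<u_0$.

## V. Results for Specific Networks

### A. The Parameters of [1]

With data measured in Mbit, the experiments of [1] have $M=3$, $R_G=2$, $R_B=1$, $\mu_{silent}=0.01$, $\mu_{tr}=40$, $\mu_{switch}=5$ and $w(v)=5v^2$. All transition probabilities are positive. In steady state, each channel is idle with probability $1/2$ and independently good with probability $1/2$.

Some channel is therefore idle and good with probability $37/64$. With probability $19/64$, there are idle channels and all of them are bad. The largest rate is $93/64$.

Consider a linear piece with $\rho_+>74/64$. By Lemma 1, some transmission on a bad channel is tight. Comparing it in (1) with silence on the same channel gives $\theta\ge39.99$, so (A3) holds. The rule that transmits exactly when it can use a good idle channel gives
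$$\kappa\ge39.99\cdot\tfrac{74}{64}-45\cdot\tfrac{37}{64}-0.01>0.$$

Ignoring switching, a good transmission has a value of $h-\theta r$ at least $39.99$ below that of silence or a bad transmission. Switching costs and $\psi$ can offset at most $2\mu_{switch}=10$ of this. So every tight action uses a good idle channel when one exists, and $\rho_-\ge74/64$.

Hence Theorem 5 applies at all but finitely many loads in $(74/64,93/64)$, with $\lambda\le93/74$. At each such load, the best policy with sampling interval $\zeta$ has $1+L\asymp\sqrt{\zeta\ln(2\zeta)}$. A bounded loss requires at least $2.18\ln D-O(1)$ grid points, wherever they are placed.

### B. Expensive Handoff

When (A3) fails, the channel index can serve as memory. The SUTx can use it to record whether it crossed a grid point early or late.

**Proposition 7.** *Let $M=2$, let every two-state chain have all transition probabilities equal to $1/2$, and let*
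$$R_G=2,\quad R_B=1,\quad\mu_{silent}=0,\quad\mu_{tr}=1,\quad\mu_{switch}=3,\quad w(v)=2v.$$
*Let $D$ be a multiple of $8$, $V=5D/8-1$ and $c_1=1$. Then (A1) and (A2) hold with $\lambda=3/2$. For $N=\lceil\frac12\log_2D\rceil$, we have $L^*(1,N)=O(\log D)$, although $\sqrt D\lambda^{-N}=\Omega(D^{0.2})$.*

Appendix D proves Proposition 7.

## VI. Conclusion

We have quantified the tradeoff between sampling and optimality raised in [1]. Under (A1)–(A3), bounded loss requires, and is achieved with, $\frac12\log_\lambda D+O(1)$ grid points. Uniform sampling needs exponentially more.

For power penalties, a factor $\sqrt{\ln(2x)}$ remains between our bounds when $N$ is the limiting resource. We have not treated loads outside (A1), or determined the best rate of decay in $N$ when (A3) fails.

## Appendix A: Proofs of Lemmas 1 and 2

We use the following fact [11, Chs. 8–9]. For a finite MDP that is communicating or unichain, and any cost function $f$, there are a constant $g$ and a function $\psi$ with
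$$\min_a\{f(z,a)+\Delta\psi(z,a)\}=g\quad\text{for all }z.$$
Averaging shows that $\nu(f)\ge g$ for every stationary $\nu$, with equality exactly when $\nu$ is supported on minimizing pairs. Such a $\nu$ exists, so $g=\min_\nu\nu(f)$.

*Proof of Lemma 1.* The MDP with state $z$ is communicating, since $p>0$ and every action $(0,n)$ is allowed. Apply the fact to $f=h-\theta r$. Then $g=\min_\rho\{\Phi(\rho)-\theta\rho\}=-\kappa$, and this minimum is attained exactly on $[\rho_-,\rho_+]$. This proves $\min_a\Gamma=0$ and the claim about rates. Moreover,
$$\psi(\omega,c)=\min_{(b,n)}\big\{h-\theta r+\kappa+\mathbb E[\psi(\omega_{t+1},n)\mid\omega_t=\omega]\big\}.$$
On the right, only the switching term depends on $c$. This completes part 1.

At $(\omega^\circ,c)$, the only transmitting action is $(1,1)$. By part 1 and (A3), for every $n$,
$$\Gamma(z,(0,n))-\Gamma(z,(1,1))\ge\theta R-\mu_{tr}+\mu_{silent}-2\mu_{switch}>0.$$
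This proves part 2.

Now allow only tight actions. Two consecutive occurrences of $\omega^\circ$ lead to $(\omega^\circ,1)$ from any state, so the restricted MDP is unichain. Applying the fact to $f=r$ and $f=-r$, and using part 1, proves part 3. ∎

*Proof of Lemma 2.* Let $T$ be the number of slots $t\le D$ with $v_t>0$. The event $\{t\le T\}$ is known in slot $t$, so
$$\mathbb E\sum_{t\le T}\Delta\psi(z_t,a_t)=\mathbb E\psi(z_{T+1})-\psi(z_1)=O(1).$$
Also, $\sum_{t\le T}r_t=V-v_{D+1}+O(1)$. Summing (1) gives
$$J(\pi)=\theta V-\kappa D+\mathbb E\Big[\sum_{t\le T}\Gamma(z_t,a_t)+\kappa(D-T)+P+w(v_{D+1})-\theta v_{D+1}\Big]+O(1),$$
where $P\in[0,\mu_{switch}(D-T)]$ is the switching cost after completion.

Since $\Gamma$ takes finitely many values and $\kappa>0$, the sum of the first three terms in the bracket is $\asymp\sum_td_t$. By (A2),
$$(v+w(v))/C-C\le w(v)-\theta v\le w(v).$$
Both bounds follow. Applying the lower one to an optimal policy gives the last claim. ∎

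## Appendix B: Proof of Lemma 3

Fix $k$, and write $\ell=\ell_k$ and $Q=Q(\pi)$. Both claims are trivial for bounded $\ell$, so assume that $\ell$ exceeds a large constant. Let $B=\lfloor\ell/(12R)\rfloor$. If $Q\ge p^3B/3$, then $Q\gtrsim\ell$ and both claims hold. Assume therefore that $Q<p^3B/3$.

*Step 1: Fair coins that the policy cannot record.* Let $\sigma_0$ be the first $t\le D+1$ with $v_t<g_{k+1}$, or $\infty$ if there is none. Let $\mathcal E=\{\sigma_0+3B\le D+1\}$. Put $\sigma=\sigma_0+3B$ on $\mathcal E$, and $\sigma=D+1$ otherwise.

For all $t\le\sigma$,
$$v_t\ge g_{k+1}-R-3BR\ge g_k+\ell/2.$$
Hence $\Pr(\mathcal E^c)\le2Q/\ell$. On $\mathcal E$, the value $v_t$ is positive and in cell $k$ for $\sigma_0\le t\le\sigma$, so the actions in these slots depend only on $(t,z_t)$.

On $\mathcal E$, split the slots $\sigma_0,\dots,\sigma-1$ into $B$ blocks of three. Fix a state $\omega^\bullet$ in which all channels are busy. For a block starting in slot $t$, consider the two paths
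$$(\omega_{t+1},\omega_{t+2},\omega_{t+3})=(\omega^\circ,\omega^\circ,\omega^\circ)\quad\text{and}\quad(\omega^\bullet,\omega^\circ,\omega^\circ).$$
Each has conditional probability at least $p^3$. Call the block *regular* if the actions in slots $t+1$ and $t+2$ are tight along both paths. This is determined by $(t,z_t)$.

An irregular block contains a wasted slot with conditional probability at least $p^3$. So the expected number of irregular blocks is at most $Q/p^3$. In a regular block, part 2 of Lemma 1 shows that both paths end at $z_{t+3}=(\omega^\circ,1)$, and that the first sends exactly $R$ more bits than the second.

Generate each regular block as follows. With probability $2p^3$, *mark* it and choose between the two paths by a fair coin. Otherwise, draw the path from the residual distribution. This preserves the law of the process.

Let $H\le B$ be the number of marked blocks, with $H=0$ off $\mathcal E$. Then
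$$\mathbb EH\ge2p^3\big(B\Pr(\mathcal E)-Q/p^3\big)\ge2p^3B-3Q\ge p^3B,$$
and consequently
$$\Pr(H\ge p^3B/2)\ge p^3/2.\tag{5}$$

Let $\mathcal G$ consist of the history up to $\sigma_0$, the marks, the paths of the unmarked blocks, and the channel states after $\sigma$. Off $\mathcal E$, let it be the whole path. The coins do not affect $z$ at the end of any block, so they do not affect $\mathcal G$. Thus $\mathcal G$ determines $H$ and $z_\sigma$, and
$$v_\sigma=v^*-RY,\tag{6}$$
where $v^*$ is determined by $\mathcal G$ and $Y$ is conditionally $\mathrm{Bin}(H,1/2)$.

Construct a second, primed copy of the process with the same $\mathcal G$ and fresh coins. It has the same law as the first and shares $\omega_t$ with it for $t\ge\sigma$. By (5) and (6),
$$\mathbb E|v_\sigma-v'_\sigma|\ge R\,\mathbb E|Y-H/2|\gtrsim\mathbb E\sqrt H\gtrsim\sqrt\ell.\tag{7}$$

*Step 2: A distance that is costly to reduce.* Define
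$$\varphi(v)\triangleq\sum_{i=1}^v\lambda^{-k(i)},\qquad X_t\triangleq|\varphi(v_t)-\varphi(v'_t)|.$$
On $\mathcal E$ both copies are in cell $k$ at time $\sigma$, and off $\mathcal E$ they coincide. So (7) gives $\mathbb EX_\sigma\gtrsim\lambda^{-k}\sqrt\ell$. Since $\varphi(v)\le v$, we also have $\mathbb EX_{D+1}\le2Q$. To prove (3), it suffices to show that
$$\mathbb EX_{D+1}\ge\mathbb EX_\sigma-C(1+Q).\tag{8}$$

The weight $y_t\triangleq\lambda^{-k(v_t)}$ is nondecreasing in $t$ and at most $1$. The difference $\varphi(v_t)-\varphi(v_{t+1})$ is a sum of terms in $[y_t,y_{t+1}]$. There are $r_t$ terms, except possibly in the slot that completes the transmission. Therefore
$$\varphi(v_t)-\varphi(v_{t+1})=y_tr_t+\epsilon_t,\qquad\sum_t|\epsilon_t|\le2R,$$
and likewise for the primed copy. These errors change (8) by at most $4R$, so we omit them. We split the slots $\sigma\le t\le D$ into three cases.

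*Case 1: The copies are in different cells.* Let $I_j$ be the set of slots with $k(v'_t)=j<k(v_t)$. It is an interval, because both cell indices are nonincreasing. For $t\in I_j$,
$$X_{t+1}-X_t\ge y'_tr'_t-y_tr_t\ge\lambda^{-j}(r'_t-r_t/\lambda).$$
The inequalities (2) hold in every slot up to an error $Cd_t$. Since $\rho_--\rho_+/\lambda=0$,
$$r'_t-r_t/\lambda\ge-C(d_t+d'_t)-\Delta\psi_-(z'_t,a'_t)+\Delta\psi_+(z_t,a_t)/\lambda.$$

The event $\{t\in I_j\}$ is determined by the two histories up to slot $t$. In expectation we may therefore replace each $\Delta\psi_\pm$ by the actual increment of $\psi_\pm$. These increments telescope over $I_j$ to a bounded quantity.

The sets $I_j$ are disjoint and $\sum_j\lambda^{-j}<\infty$, so their total expected contribution is at least $-C(1+Q)$. The same holds with the copies exchanged.

*Case 2: Both copies are unfinished and in the same cell, with $c_t\ne c'_t$.* Let $I_j^=$ be the set of such slots for cell $j$. Each contributes at least $-R\lambda^{-j}$. While both copies are unfinished and in cell $j$, equal channels produce equal actions and remain equal. Hence $I_j^=$ is an interval.

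Suppose that $t,t+1,t+2\in I_j^=$ and $\omega_{t+1}=\omega^\circ$. Since $c_{t+2}\ne c'_{t+2}$, part 2 of Lemma 1 shows that one of the copies wastes slot $t+1$. Thus
$$p\,\mathbb E|I_j^=|\le\mathbb E\,\big|\{t\in I_j^=:\omega_{t+1}=\omega^\circ\}\big|\le2+\mathbb E\sum_{t\in I_j^=}(d_t+d'_t).$$
Multiplying by $R\lambda^{-j}/p$ and summing over $j$ shows that this case also contributes at least $-C(1+Q)$.

*Case 3: All remaining slots.* Either the copies have equal weights and take the same action, or one of them has finished. Such a slot contributes at least $-R(d_t+d'_t)$.

The three cases give (8), and hence (3).

*Step 3: Power penalties.* Take $k=0$, and condition on a value of $\mathcal G$ with $H\ge p^3B/2$. Let $S$ be the number of bits that the rule of cell $0$ would send in slots $\sigma,\dots,D$ if it ignored completion. This number is determined by $\mathcal G$. By (6), we can write $v_\sigma-S=R(Y_0-Y)$, with $Y_0$ determined by $\mathcal G$. Since a slot carries at most $R$ bits,
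$$v_{D+1}=R\,[Y_0-Y]^+,\qquad\sum_td_t\ge Y-Y_0-1.$$

Let $\chi=\varepsilon\sqrt{H\ln H}$, where $\varepsilon>0$ is a small constant. If $Y_0\le H/2-\chi$, then at least $\chi-1$ slots are wasted with conditional probability at least $1/2$.

Otherwise, we use the standard consequence of Stirling's formula that
$$\Pr(Y\le H/2-y)\ge C_0^{-1}e^{-C_0y^2/H}\quad\text{for }0\le y\le H/8,$$
where $C_0$ is an absolute constant. With $y=2\chi$, it shows that $v_{D+1}\ge R\chi$ with conditional probability at least $C_0^{-1}H^{-4C_0\varepsilon^2}$. Choose $\varepsilon$ so that $4C_0\varepsilon^2\le(\gamma-1)/2$. The conditional expected penalty is then $\gtrsim\chi^\gamma H^{-(\gamma-1)/2}\gtrsim\chi$.

In both cases the conditional contribution to $Q$ is $\gtrsim\sqrt{\ell\ln\ell}$. Together with (5), this proves (4). ∎

## Appendix C: Proof of Lemma 4

We have $x\le\xi\le2x\lesssim D$, so $s=o(D)$. For large $D$, the rate $\hat\rho$ therefore lies in a compact subinterval of $(\rho_-,\rho_+)$ that can be fixed before $A$ is chosen. Hence there is a constant $\eta>0$, independent of $A$, with
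$$u_k-t_{k+1}\ge\eta\ell_k,\qquad t_k-u_k\ge\eta\ell_k.\tag{9}$$
The cell lengths satisfy
$$\xi\lambda^{3k/2}\le\ell_k\le2\xi\lambda^{3k/2}\quad(k<K),\qquad\ell_K\lesssim\xi\lambda^{2K}.\tag{10}$$
The last bound follows from $D\le\xi\lambda^{2N}$ if $K=N$, and from $\ell_K\le\xi\lceil\lambda^{3K/2}\rceil$ otherwise.

Let the policy continue past the deadline until it finishes. Let $\tau_k$ be the number of slots needed to bring the remaining data below $\max\{g_k,1\}$, so that $\tau_{K+1}=t_{K+1}=0$. Put $e_k=|\tau_k-t_k|$. All actions before completion are tight and $t_0=D-s$, so
$$\sum_{t\le D}d_t\le s+e_0,\qquad v_{D+1}\le R\,[e_0-s]^+.\tag{11}$$

*Step 1: The noise in one cell.* Let $\Lambda_k(t)$ equal $\rho_-(t-u_k)$ for $t\le u_k$, and $\rho_+(t-u_k)$ for $t\ge u_k$. Define
$$Z_k\triangleq|\Lambda_k(\tau_k)-\Lambda_k(\tau_{k+1})-\ell_k|.$$

Let $S_j$ be the number of bits sent in the $j$ slots after $\tau_{k+1}$ if the rule of cell $k$ is followed indefinitely. Under $f_\pm$, equality in (2) gives $r_t-\rho_\pm=-\Delta\psi_\pm(z_t,a_t)$, and the rule changes at most once. Therefore
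$$S_j-\Lambda_k(\tau_{k+1}+j)+\Lambda_k(\tau_{k+1})\tag{12}$$
differs by a bounded amount from a martingale that starts at zero and has bounded increments. Also, $|S_j-\ell_k|\le R$ at $j=\tau_k-\tau_{k+1}$.

For $y>0$, let $j_0=\lceil(\ell_k+R+y)/\rho_-\rceil$. Suppose that (12) has absolute value below $y$ for all $j\le j_0$. Then $S_{j_0}>\ell_k+R$, so $\tau_k-\tau_{k+1}<j_0$ and $Z_k<y+R$. The maximal Azuma–Hoeffding inequality thus gives
$$\Pr(Z_k>y)\le C\exp\Big(-\frac{y^2}{C(\ell_k+y)}\Big).\tag{13}$$

Define
$$W\triangleq\max\Big\{1,\ \frac{Z_K}{\sqrt\xi\,\lambda^K},\ \max_{k<K}\frac{Z_k}{\sqrt\xi\,\lambda^{7k/8}}\Big\}.$$
By (10) and (13), the term with index $k<K$ exceeds $y\ge1$ with probability at most $C\exp(-\lambda^{k/4}\min\{y^2,y\sqrt\xi\}/C)$. The term with index $K$ obeys this bound without the factor $\lambda^{k/4}$. A union bound gives
$$\Pr(W>y)\le C\exp\big(-\min\{y^2,y\sqrt\xi\}/C\big).\tag{14}$$
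After enlarging $C$, this holds for all $y\ge0$. In particular, each moment of $W$ is bounded by a constant.

*Step 2: Contraction.* Let $T_k(t)\triangleq\Lambda_k^{-1}(\Lambda_k(t)+\ell_k)$. Then
$$T_k(t_{k+1})=t_k,\qquad|\tau_k-T_k(\tau_{k+1})|\le Z_k/\rho_-.$$
The map $T_k$ is continuous and piecewise linear. Its slope is $1/\lambda$ where $t<u_k<T_k(t)$, and $1$ elsewhere. By (9), the slope is $1/\lambda$ for $|t-t_{k+1}|<\eta\ell_k$. Hence
$$e_k\le e_{k+1}+Z_k/\rho_-\quad\text{always},\tag{15}$$
$$e_k\le e_{k+1}/\lambda+Z_k/\rho_-\quad\text{if }e_{k+1}\le\eta\ell_k.\tag{16}$$

Let $C_1=\rho_-^{-1}(1+\sum_{i\ge0}\lambda^{-i/8})$. Let $k^*$ be the least integer $k\ge0$ with $\eta\sqrt\xi\,\lambda^{k/2}\ge C_1\lambda W$. We claim that, for $\min\{k^*,K\}\le k\le K$,
$$\lambda^{-k}e_k\le\frac1{\rho_-}\sum_{i=k}^K\lambda^{-i}Z_i\le C_1W\sqrt\xi.$$
The second inequality follows from the definition of $W$. The first holds for $k=K$ by (15). If it holds for $k+1$ and $k\ge k^*$, then
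$$e_{k+1}\le C_1W\sqrt\xi\,\lambda^{k+1}\le\eta\xi\lambda^{3k/2}\le\eta\ell_k,$$
so (16) gives it for $k$. This proves the claim.

Applying (15) in the remaining cells gives $e_0\lesssim W\sqrt\xi\,\lambda^{k^*}$. The minimality of $k^*$ gives $\lambda^{k^*}\lesssim1+W^2/\xi$. So, for a constant $C_2$,
$$e_0\le C_2\sqrt\xi\,W(1+W^2/\xi).\tag{17}$$
Consequently, $\mathbb Ee_0^j\lesssim\xi^{j/2}$ for every fixed $j\ge1$.

*Step 3: The penalty.* For linear type, $w(v)\lesssim v$ and $s=0$. Then (11) gives $Q\lesssim\mathbb Ee_0\lesssim\sqrt\xi$.

For power type, use (14) to choose a constant $A_0\ge1$ such that $\mathcal B=\{W>A_0\sqrt{\ln\xi}\}$ has probability $\lesssim\xi^{-\gamma}$. Set $A=C_2A_0(1+A_0^2)$. Off $\mathcal B$, (17) gives $e_0\le s$, so no data remain at the deadline. By the Cauchy–Schwarz inequality,
$$\mathbb E[v_{D+1}+w(v_{D+1})]\lesssim\mathbb E[e_0^\gamma\mathbf 1_{\mathcal B}]\le\big(\mathbb Ee_0^{2\gamma}\cdot\Pr(\mathcal B)\big)^{1/2}\lesssim1.$$
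Now (11) gives $Q\lesssim s+\sqrt\xi\lesssim\sqrt{x\ln(2x)}$. ∎

## Appendix D: Proof of Proposition 7

Take $\theta=1$ and $\kappa=1/4$. Let $\psi(z)=-1$ if the current channel is idle and good, and $\psi(z)=0$ otherwise. Then (1) becomes $\Gamma=h-r-\psi\ge0$.

Tight actions never switch. They transmit if the current channel is idle and good, and may transmit or stay silent if it is idle and bad. Hence $\rho_-=1/2$ and $\rho_+=3/4$, so (A1) and (A2) hold with $\lambda=3/2$. Let $f_-$ be the tight rule that is silent on bad channels, and $f_+$ the tight rule that transmits on them.

*The policy.* Let $s_k=2^k\lceil A_1\ln D\rceil$ for a large constant $A_1$. Use the $N$-point grid with $\ell_k=10s_k$ for $k<N$. It fits below $V$ because $g_N=O(\sqrt D\log D)$. Define $t_k$ and $u_k$ as in Algorithm 1 with $\hat\rho=5/8$. For $k<N$, these are integers with
$$u_k-t_{k+1}=t_k-u_k=8s_k.$$

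In cell $N$, change from $f_-$ to $f_+$ after time $u_N$. In cell $k<N$, use $f_+$ for $t>u_k+2s_k$ on channel 1, and for $t>u_k-2s_k$ on channel 2. Use $f_-$ otherwise. There are two exceptions:

- In cell $k<N$, take action $(0,1)$ in slot $u_k+2s_k$.
- In cell $k\le N$, take action $(0,2)$ in slot $t_k+1$.

After completion, stay silent on the current channel. This is a $G$-policy.

*Its loss.* Define $\tau_k$ as in Appendix C. Let $\mathcal E_k$ be the event that $|\tau_k-t_k|\le s_k$ and that the SUTx leaves cell $k$ on channel 2 exactly when $\tau_k>t_k$.

The bits sent under the rule of one cell are independent across slots. The rule of cell $N$ sends $\ell_N\pm3s_N/4+O(1)$ bits in expectation by time $t_N\pm s_N$. Hoeffding's inequality gives
$$\Pr(\mathcal E_N^c)\le2e^{-s_N^2/(CD)}\le D^{-2}.$$

Now let $k<N$, and condition on a history up to $\tau_{k+1}$ in $\mathcal E_{k+1}$. Write $\tau_{k+1}=t_{k+1}+e$, where $|e|\le2s_k$. Put $\iota=1$ if $e>0$, and $\iota=-1$ otherwise. The SUTx changes to $f_+$ after time $u_k-2\iota s_k$. Between times $\tau_{k+1}$ and $t_k\pm s_k$, the rule of cell $k$ therefore sends, in expectation,
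$$\tfrac12(8s_k-2\iota s_k-e)+\tfrac34(8s_k+2\iota s_k\pm s_k)+O(1)=\ell_k+\tfrac12(\iota s_k-e)\pm\tfrac34s_k+O(1)$$
bits.

Since $|\iota s_k-e|\le s_k$, these two means lie on opposite sides of $\ell_k$, each at distance at least $s_k/4-O(1)$. At most $19s_k$ slots are involved. For large $A_1$, Hoeffding's inequality gives $|\tau_k-t_k|\le s_k$ except with probability $2e^{-s_k/C}\le D^{-2}$. When this bound holds, the two exceptional actions ensure the channel condition in $\mathcal E_k$.

Thus all the events $\mathcal E_k$ hold except with probability $(N+1)D^{-2}$. When they hold, at most $2N+1+s_0$ slots are wasted and $v_{D+1}\le2s_0$. Otherwise, the wasted slots, unsent data and penalty are all $O(D)$. So $Q=O(\log D)$, and Lemma 2, which does not use (A3), gives a loss of $O(\log D)$.

Finally, $\sqrt D\,(3/2)^{-N}\asymp D^{(1-\log_2(3/2))/2}$, and this exponent exceeds $0.2$. ∎
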